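# A Short Proof of Large Deviations for a Kernel Test of Symmetry in $\mathbb{R}^d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_n$ be the kernel estimator, with bandwidth $a_n\to0$, of a continuous symmetric density $f$ on $\mathbb{R}^d$ that vanishes at infinity. Suppose that $na_n^d/\log a_n^{-1}\to\infty$ and that the kernel is nonnegative, integrable and of the form $P(|Ax+b|)$ with $P$ of bounded variation. We give a short proof of the large deviation theorem of Xu and Zhou (2015) for $\sup_x|f_n(x)-f_n(-x)|$. The Laplace transform of this statistic is estimated directly, by counting and Jensen's inequality, with no concentration inequality or chaining. Two hypotheses of the original theorem, that $f(\mathbf 0)=0$ and that $f$ has a bounded derivative, are not needed.

**Keywords:** Symmetry test, kernel density estimator, large deviations, ghost sample.

**AMS Subject Classification:** 60F10, 62G07.

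## §1. Introduction and Main Results

Consider independent random vectors $X_1,X_2,\ldots$ in $\mathbb{R}^d$ with a common density $f$. A kernel $K$ and bandwidths $a_n>0$ determine the estimator

$$f_n(x)=\frac1{v_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{a_n}\Big),\qquad v_n=na_n^d. \tag{1.1}$$

Throughout the paper the bandwidths satisfy

$$a_n\to0,\qquad v_n\to\infty,\qquad \frac{v_n}{\log a_n^{-1}}\to\infty. \tag{1.2}$$

Large values of

$$T_n=\sup_{x\in\mathbb{R}^d}|f_n(x)-f_n(-x)|$$

are evidence against the symmetry of $f$ about the origin.

For large deviations of $f_n$ itself, see Louani (1998) and Gao (2003). Osmoukhina (2001) and He and Gao (2008) treated $T_n$ for $d=1$, and Xu and Zhou (2015) treated general $d$. The proof of Xu and Zhou follows Gao (2003). It starts from a pointwise large deviation principle and covers a growing cube by small cubes. The oscillations on the small cubes and the values outside the large cube are then bounded separately. Both bounds rest on the inequality of Talagrand (1996), in the form given by Giné and Guillou (2001), and on the entropy estimate of Nolan and Pollard (1987). A minimax theorem identifies the rate.

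We instead show that, in the Laplace transform of $T_n$, the supremum and the expectation can be interchanged at the cost of a factor polynomial in $n$. Such a factor is negligible, because (1.2) gives

$$\log n=\log v_n+d\log a_n^{-1}=o(v_n). \tag{1.3}$$

The Gärtner–Ellis theorem on the real line, which the earlier proof uses at each point $x$, then applies to $T_n$ itself. None of the other tools above is required.

The interchange (Lemma 2.3) uses the ghost sample of Vapnik and Chervonenkis (1971), enlarged to $n^2$ points as in Devroye (1982). Its closest antecedent is the argument of Catoni (2004, 2007) for $\{0,1\}$-valued losses, in which each observation is permuted with its own ghost copies and the copies are then integrated out by convexity. Our lemma adapts that argument to products of positive functions. Portier (2026) also combines a ghost sample with Jensen's inequality to avoid concentration arguments for kernel estimators. His bounds are of Bernstein type and do not give the exact rate below.

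We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm, and we make two assumptions.

**(A1)** $f$ is continuous, $f(-x)=f(x)$ for all $x$, and $f(x)\to0$ as $|x|\to\infty$.

**(A2)** $K$ is integrable and $K(x)=P(|Ax+b|)$, where $A$ is an $m\times d$ matrix, $b\in\mathbb{R}^m$, and $P:[0,\infty)\to\mathbb{R}$ has finite total variation $V$.

Put

$$M=\|f\|_\infty,\qquad \psi(t)=\int_{\mathbb{R}^d}\big(e^{tK(z)}+e^{-tK(z)}-2\big)\,\mathrm{d}z .$$

Since $K$ is bounded and integrable, $\psi$ is finite and differentiable on $\mathbb{R}$. It is also even and nonnegative, with $\psi(0)=\psi'(0)=0$.

**Theorem 1.1** Suppose that $K\ge0$ and that (1.2), (A1) and (A2) hold. Then for every $\lambda>0$,

$$\lim_{n\to\infty}\frac1{na_n^d}\log\mathsf{P}(T_n>\lambda)=-J(\lambda), \tag{1.4}$$

where

$$J(\lambda)=\inf_{x\in\mathbb{R}^d}\sup_{t\in\mathbb{R}}\{t\lambda-f(x)\psi(t)\}=\sup_{t\ge0}\{t\lambda-M\psi(t)\}. \tag{1.5}$$

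The two expressions in (1.5) agree because $f$ attains its maximum $M$ and $\psi$ is nonnegative and even. Theorem 1.1 of Xu and Zhou (2015) is this statement under the additional hypotheses that $f(\mathbf 0)=0$ and that $f$ is differentiable with bounded derivative.

## §2. Large Deviations

Probability spaces are taken to be complete. Every random supremum below is a supremum over $x\in\mathbb{R}^d$ of a jointly Borel function, so it is a universally measurable function of the sample.

We use the following case of the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6).

**Lemma 2.1** Let $Z_n$ be real random variables and let $v_n\to\infty$. Suppose that $\Lambda(t)=\lim_n v_n^{-1}\log\mathsf{E}e^{tv_nZ_n}$ exists, and is finite and differentiable, on all of $\mathbb{R}$. Put $\Lambda^*(u)=\sup_{t\in\mathbb{R}}\{tu-\Lambda(t)\}$. Then for every real $\lambda$,

$$-\inf_{u>\lambda}\Lambda^*(u)\le\liminf_{n\to\infty}\frac{\log\mathsf{P}(Z_n>\lambda)}{v_n}\le\limsup_{n\to\infty}\frac{\log\mathsf{P}(Z_n>\lambda)}{v_n}\le-\inf_{u\ge\lambda}\Lambda^*(u).$$

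Define

$$g_{n,x}(y)=K\Big(\frac{x-y}{a_n}\Big)-K\Big(\frac{-x-y}{a_n}\Big).$$

As $g_{n,-x}=-g_{n,x}$, the absolute value in $T_n$ may be dropped:

$$v_nT_n=\sup_{x}\sum_{i=1}^ng_{n,x}(X_i). \tag{2.1}$$

We begin with the contribution of a single observation.

**Proposition 2.1** Under the hypotheses of Theorem 1.1, for each $t\ge0$,

$$\mu_n(t):=\sup_x\mathsf{E}e^{tg_{n,x}(X_1)}=1+a_n^d\big(M\psi(t)+o(1)\big). \tag{2.2}$$

**Proof** Let $p=e^{tK}-1$ and $q=1-e^{-tK}$. These functions are bounded and integrable, $0\le q\le p$, and $\int(p-q)=\psi(t)$. Expanding the product

$$e^{tg_{n,x}(y)}=\Big[1+p\Big(\frac{x-y}{a_n}\Big)\Big]\Big[1-q\Big(\frac{-x-y}{a_n}\Big)\Big]$$

and changing variables gives $\mathsf{E}e^{tg_{n,x}(X_1)}=1+a_n^d\,(D_n(x)-C_n(x))$, where

$$\begin{aligned}
D_n(x)&=\int\big[p(z)f(x-a_nz)-q(z)f(-x-a_nz)\big]\,\mathrm{d}z,\\
C_n(x)&=\int p(z)\,q(z-2x/a_n)\,f(x-a_nz)\,\mathrm{d}z .
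\end{aligned}$$

By (A1), $f$ is even, bounded and uniformly continuous. If $\omega$ is its modulus of continuity, dominated convergence yields

$$\sup_x|D_n(x)-f(x)\psi(t)|\le2\int p(z)\,\omega(a_n|z|)\,\mathrm{d}z\to0 .$$

Since $C_n\ge0$, this proves the upper bound in (2.2).

For the lower bound, fix $x\ne\mathbf 0$. For every $z$, at least one of $z$ and $z-2x/a_n$ has norm at least $|x|/a_n$. Hence

$$C_n(x)\le2M\|p\|_\infty\int_{|z|\ge|x|/a_n}p(z)\,\mathrm{d}z\to0 .$$

Thus $\liminf_n a_n^{-d}(\mu_n(t)-1)\ge f(x)\psi(t)$. Finally, $\sup_{x\ne\mathbf 0}f(x)=M$ by continuity. □

Next we count the essentially different restrictions of the functions $g_{n,x}$ to a finite set. The device of turning spheres into hyperplanes is classical; compare Nolan and Pollard (1987).

**Lemma 2.2** Assume (A2), and let $Y\subset\mathbb{R}^d$ have at most $n^2$ points. Then $\mathbb{R}^d$ can be partitioned into at most

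$$N_n=\big(4n^2(nV+1)+1\big)^{d+1}$$

classes so that $|g_{n,x}(y)-g_{n,x'}(y)|\le2/n$ whenever $y\in Y$ and $x,x'$ lie in the same class.

**Proof** First, $L$ affine functions on $\mathbb{R}^k$ produce at most $(2L+1)^k$ sign vectors in $\{-1,0,1\}^L$. This is clear if $L=0$ or $k=0$. By induction on $L$, the signs of the first $L-1$ functions cut $\mathbb{R}^k$ into at most $(2L-1)^k$ convex cells. If the last function is constant, it splits no cell. Otherwise it splits only cells that meet its zero hyperplane. There are at most $(2L-1)^{k-1}$ of these, and each is split into at most three parts. The total is at most $(2L-1)^k+2(2L-1)^{k-1}\le(2L+1)^k$.

Let $W(s)$ be the variation of $P$ on $[0,s]$. The level sets of the nondecreasing function $\lfloor nW\rfloor$ divide $[0,\infty)$ into at most $nV+1$ intervals, some of which may be single points. On each of them $P$ oscillates by at most $1/n$. Let $E$ be the set of their left endpoints. For $s\ge0$, the signs of $s^2-r^2$, $r\in E$, determine which interval contains $s$.

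Now classify $x\in\mathbb{R}^d$ by the signs of

$$\Big|A\frac{\pm x-y}{a_n}+b\Big|^2-r^2,\qquad y\in Y,\ r\in E .$$

These are at most $2n^2(nV+1)$ affine functions of $(x,|Ax|^2)\in\mathbb{R}^{d+1}$, so there are at most $N_n$ classes. As $x$ ranges over one class, each of the two terms of $g_{n,x}(y)$ varies by at most $1/n$. □

The last lemma interchanges supremum and expectation.

**Lemma 2.3** Let $(x,y)\mapsto w_x(y)$ be a Borel function from $\mathbb{R}^d\times\mathbb{R}^d$ to $(0,B]$, and let $\mu=\sup_x\mathsf{E}w_x(X_1)$. Suppose that, for every set $Y$ of at most $n^2$ points, $\mathbb{R}^d$ can be partitioned into at most $N$ classes so that $|\log w_x(y)-\log w_{x'}(y)|\le\delta$ whenever $y\in Y$ and $x,x'$ lie in the same class. Then

$$\mu^n\le\mathsf{E}\sup_x\prod_{i=1}^nw_x(X_i)\le Ne^{2n\delta}\Big(\mu+\frac Bn\Big)^n. \tag{2.3}$$

**Proof** The left inequality follows from independence. For the right one, extend the sample to an i.i.d. array $(X_{ij})_{1\le i,j\le n}$ with $X_{i1}=X_i$. For $\sigma\in\{1,\ldots,n\}^n$ set

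$$R_x(\sigma)=\prod_{i=1}^n\frac{w_x(X_{i\sigma_i})}{\frac1n\sum_{j=1}^nw_x(X_{ij})}.$$

For every $x$, the average of $R_x(\sigma)$ over $\sigma$ factorizes over the rows and equals $1$.

Fix a realization of the array and let $Y$ be the set of its entries. Let $S$ contain one point from each class of the corresponding partition. If $x$ and $x'$ share a class, then $R_x(\sigma)\le e^{2n\delta}R_{x'}(\sigma)$. Therefore, for every realization,

$$\frac1{n^n}\sum_\sigma\sup_xR_x(\sigma)\le e^{2n\delta}\sum_{x'\in S}\frac1{n^n}\sum_\sigma R_{x'}(\sigma)\le Ne^{2n\delta}.$$

Exchanging $X_{i1}$ with $X_{i\sigma_i}$ in each row changes neither the law of the array nor the denominators. So the variables $\sup_xR_x(\sigma)$ all have the same expectation, and

$$\mathsf{E}\sup_xR_x(1,\ldots,1)\le Ne^{2n\delta}. \tag{2.4}$$

Let $\mathsf{E}'$ denote integration over the entries $X_{ij}$ with $j\ge2$, the first column being held fixed. Independence of the rows and Jensen's inequality for $u\mapsto1/u$ give, for every $x$,

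$$\mathsf{E}'R_x(1,\ldots,1)\ge\prod_{i=1}^n\frac{w_x(X_i)}{\frac1nw_x(X_i)+\frac{n-1}n\mathsf{E}w_x(X_1)}\ge\Big(\mu+\frac Bn\Big)^{-n}\prod_{i=1}^nw_x(X_i).$$

Consequently,

$$\sup_x\prod_{i=1}^nw_x(X_i)\le\Big(\mu+\frac Bn\Big)^n\,\mathsf{E}'\sup_xR_x(1,\ldots,1).$$

Taking expectations and using (2.4) proves (2.3). □

**Proof of Theorem 1.1** Write $\Lambda_n(t)=v_n^{-1}\log\mathsf{E}e^{tv_nT_n}$, and first let $t\ge0$. By Lemma 2.2, we may apply Lemma 2.3 to $w_x=e^{tg_{n,x}}$ with $B=e^{t\|K\|_\infty}$, $N=N_n$ and $\delta=2t/n$. In view of (2.1),

$$\mu_n(t)^n\le\mathsf{E}e^{tv_nT_n}\le N_ne^{4t}\Big(\mu_n(t)+\frac Bn\Big)^n .$$

Here $\log N_n=o(v_n)$ by (1.3), and $B/n=o(a_n^d)$ because $v_n\to\infty$. Proposition 2.1 therefore gives

$$\Lambda_n(t)\to M\psi(t),\qquad t\ge0. \tag{2.5}$$

Next let $t<0<s$. Since $\Lambda_n$ is convex, $\Lambda_n(0)=0$ and $T_n\ge0$,

$$\frac ts\,\Lambda_n(s)\le\Lambda_n(t)\le0 .$$

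Let $n\to\infty$ and then $s\downarrow0$. By (2.5) and $\psi(s)/s\to0$, we get $\Lambda_n(t)\to0$.

Thus $\Lambda_n(t)\to\Lambda(t)=M\psi(\max\{t,0\})$ for all real $t$. This limit is differentiable because $\psi'(0)=0$, so Lemma 2.1 applies with $Z_n=T_n$. By (1.5), $\Lambda^*=J$ on $(0,\infty)$, and $J$ is nondecreasing there.

If $K=0$ almost everywhere, then $J\equiv+\infty$ on $(0,\infty)$. Otherwise the bound $\psi(t)\ge t^2\int K^2$ shows that the convex function $J$ is finite, hence continuous, on $(0,\infty)$. In either case both infima in Lemma 2.1 equal $J(\lambda)$, and (1.4) follows. □
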